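# Brute Force Is Essentially Optimal for Robust Subspace Recovery and Affine Degeneracy Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

ROBUST SUBSPACE RECOVERY asks whether all but $k$ of $n$ given points lie in an $r$-dimensional subspace. A special case is AFFINE DEGENERACY, the problem of deciding whether $d+1$ of $n$ points in $\mathbb{R}^d$ lie on a hyperplane. The latter has been solvable in time $\mathcal{O}(n^d)$ since 1986, and the optimality of this bound is a long-standing conjecture. Lower bounds from standard hypotheses reach only half of the exponent. We prove that the Strong Exponential Time Hypothesis implies the conjecture asymptotically: for every $\varepsilon>0$ and every sufficiently large fixed $d$, there is no $\mathcal{O}(n^{(1-\varepsilon)d})$-time algorithm. It follows that $\binom{k+r}{k}$ is the right parameter dependence for ROBUST SUBSPACE RECOVERY, up to a factor $1-\varepsilon$ in the exponent, both for large fixed $r$ and for large fixed $k$. The lower bounds extend to approximating PCA WITH OUTLIERS within any factor, and to noiseless sparse regression.

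## 1. Introduction

**Problem statement.** In PCA WITH OUTLIERS we are given a matrix $\mathbf{A}$ with rows $\mathbf{a}_1,\dots,\mathbf{a}_n\in\mathbb{R}^d$ and integers $r$ and $k$. The goal is to choose a subspace $\mathcal{V}$ of dimension at most $r$ and a set $O\subseteq[n]$ of at most $k$ outliers minimizing $\sum_{i\notin O}\operatorname{dist}^2(\mathbf{a}_i,\mathcal{V})$. An algorithm with any multiplicative guarantee must recognize when the optimum is zero, and so must solve the following problem.

> ROBUST SUBSPACE RECOVERY
>
> *Input:* A matrix $\mathbf{A}\in\mathbb{Z}^{n\times d}$ and $r,k\in\mathbb{N}$.
>
> *Task:* Decide whether deleting at most $k$ rows can leave a matrix of rank at most $r$.

One can solve it by trying the span of every set of $r$ rows, which is the exhaustive form of RANSAC (Fischler & Bolles, 1981). Dahiya et al. (2021) gave an algorithm with running time $2^{\mathcal{O}(k(\log r+\log k))}n^{\mathcal{O}(1)}$ and excluded time $f(d)\,n^{o(d)}$ under the Exponential Time Hypothesis (ETH). This leaves room for large gains over exhaustive search, such as a meet-in-the-middle algorithm running in time $n^{r/2}$.

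When the subspace is a hyperplane and there is just one more inlier than is needed to span it, we arrive at a classical problem of computational geometry.

> AFFINE DEGENERACY
>
> *Input:* A set of $n$ points in $\mathbb{Z}^d$.
>
> *Task:* Decide whether the set is *degenerate*, that is, whether $d+1$ of its points lie on an affine hyperplane.

For fixed $d\ge2$ this is solvable in time $\mathcal{O}(n^d)$ (Edelsbrunner et al., 1986). The *affine degeneracy conjecture* states that the exponent $d$ cannot be improved. It is commonly used as a hardness assumption in its own right, because the known reduction, from $(d+1)$-SUM, cannot give an exponent above $\lceil (d+1)/2\rceil$. This paper asks whether the true exponent of these problems is close to that of meet-in-the-middle or to that of brute force.

**Our results.** Under the Strong Exponential Time Hypothesis (SETH), it is close to that of brute force. Call a set in $\mathbb{R}^d$ *nearly generic* if any $d$ of its points are affinely independent and no hyperplane contains $d+2$ of them.

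**Theorem 1.1.** *Assume SETH. For every $\varepsilon>0$ there is $d_0$ such that for every fixed $d\ge d_0$,* AFFINE DEGENERACY *cannot be solved in time $\mathcal{O}(n^{(1-\varepsilon)d})$. This holds even for nearly generic sets whose coordinates have $\mathcal{O}_\varepsilon(d\log d\log n)$ bits.*

For ROBUST SUBSPACE RECOVERY we obtain nearly matching bounds in each of the two parameters. We write $|\mathbf{A}|$ for the bit size of $\mathbf{A}$.

**Theorem 1.2.** ROBUST SUBSPACE RECOVERY *is solvable in time $\binom{k+r}{k}|\mathbf{A}|^{\mathcal{O}(1)}$. Assuming SETH, for every $\varepsilon>0$ there is $t_0$ such that the following hold, even when $d=r+1$ and the entries have $\mathcal{O}(\log n)$ bits.*

*(a) For every fixed $r\ge t_0$, there is no $\mathcal{O}(n^{(1-\varepsilon)r})$-time algorithm.*

*(b) For every fixed $k\ge t_0$, there is no $\mathcal{O}(n^{(1-\varepsilon)k})$-time algorithm.*

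*Moreover, under SETH the factor $\binom{k+r}{k}$ cannot be replaced by $\binom{k+r}{k}^{1-\varepsilon}$, by $f(r)\,k^{(1-\varepsilon)r}$, or by $f(k)\,r^{(1-\varepsilon)k}$, for any function $f$.*

The upper bound is elementary branching, included to show that the lower bounds are tight.

Dahiya et al. (2021) obtained faster algorithms for PCA WITH OUTLIERS under the *$\alpha$-heavy assumption*. It requires an optimal solution in which the squared distance of each outlier to $\mathcal{V}$ exceeds $1+\alpha$ times the optimal cost, and it implies their $\alpha$-gap assumption. Our lower bounds survive both this assumption and arbitrary approximation.

**Theorem 1.3.** *The lower bounds of Theorem 1.2 hold for approximating* PCA WITH OUTLIERS *within any finite factor, even on instances that satisfy the $\alpha$-heavy assumption for every $\alpha>0$.*

Every matrix has at most $r$ rows whose span is an $(r+1)$-approximate solution to rank-$r$ PCA (Deshpande et al., 2006). Applied to the inliers, this shows that trying all such spans gives an $(r+1)$-approximation in time $n^{r+\mathcal{O}(1)}$ for fixed $d$. Thus the exponent $r$ in Theorem 1.3 is asymptotically tight.

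We also obtain the asymptotic exponent of two basic problems in compressed sensing.

**Corollary 1.4.** *Assume SETH. For every $\varepsilon>0$ and every sufficiently large fixed $t$, neither of the following can be decided in time $\mathcal{O}(n^{(1-\varepsilon)t})$ for an integer matrix $\mathbf{M}$ with $n$ columns: (a) whether some $t$ columns are linearly dependent; (b) whether a system $\mathbf{Mx}=\mathbf{b}$ has a real solution with at most $t$ non-zero entries.*

Theorem 1.1 does not give the exponent $d$ exactly, and it says nothing about small dimensions. Some loss is unavoidable for our instances. They lie on a polynomial curve, where the algorithm of Cardinal & Sharir (2023) takes time $n^{d-1+\mathcal{O}(1/d)}$.

The proof has the following outline. Put $D=d+1$. On a suitable curve, degeneracy of $D$ points expresses a linear equation in the elementary symmetric polynomials $e_j$ of their parameters $x_1,\dots,x_D$. The reduction from $D$-SUM uses only $e_1$. We use $e_1,\dots,e_m$ with $m=\Theta(D^{2/3})$, and numbers $x_i$ with $\mathcal{O}(\log D\log n)$ bits. A linear form in these polynomials with moderate coefficients takes only $n^{o(D)}$ values, so we can afford to try them all.

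The difficulty is to make such a short, symmetric expression evaluate a formula, when each $x_i$ encodes an assignment to one block of variables. We divide the clauses into *rounds*, each with its own prime. The few numbers involved in a round store their data modulo a high power of the prime. All other numbers are made divisible by a much lower power, which keeps them short. They still disturb the computation, but the disturbance is determined by the first $D^{1/3}$ symmetric polynomials, so it can be guessed and divided out. This is Lemma 4.2, the main new step.

**Related work.** Erickson & Seidel (1995) proved that AFFINE DEGENERACY requires $\Omega(n^d)$ sidedness queries, a bound that concerns only that restricted model. Erickson (1999) used the curve $(t,t^2,\dots,t^{d-1},t^{d+1})$, on which $d+1$ points are degenerate exactly when their parameters sum to zero. Our Lemma 4.3 is a direct extension of this observation. Together with Pătraşcu & Williams (2010), his curve excludes time $n^{o(d)}$ under ETH. The hypothesis that $D$-SUM needs time $n^{\lceil D/2\rceil-o(1)}$ was recently refuted for $D=3$ (Alman & Vassilevska Williams, 2026) and for odd $D$ (Chan et al., 2026). Lower bounds that assume the affine degeneracy conjecture include those for least median of squares (Erickson et al., 2006) and linear classification (Munteanu et al., 2026).

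For ROBUST SUBSPACE RECOVERY, Khachiyan (1995) proved NP-hardness, and Hardt & Moitra (2013) proved hardness based on Small Set Expansion. The ETH bounds of Simonov et al. (2019) and Dahiya et al. (2021) leave the constant in the exponent undetermined. Gupte & Vaikuntanathan (2021) showed that brute force is conditionally optimal for sparse regression with a *positive* residual threshold. Corollary 1.4 concerns residual zero.

Packing Boolean vectors into integers by Chinese remaindering, and then enumerating the values of an inner product, is an idea developed by Williams (2018) and Chen (2020). Saha et al. (2026) reduced the overhead of the packing to a constant, using the number fields behind OpenAI's disproof of the unit distance conjecture (see Alon et al., 2026). Such fields were used earlier for codes by Lenstra (1986). Our Lemma 3.1 is a variant of the packing lemma of Saha et al. and follows their strategy of split primes, a norm bound, and rounding. We prove it because we need products of more than two factors and a smaller size bound.

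## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. For $\mathbf{x}=(x_1,\dots,x_D)$, the elementary symmetric polynomials are defined by
$$\prod_{i=1}^D(1-x_it)=\sum_{j=0}^D(-1)^je_j(\mathbf{x})\,t^j .$$
Running times refer to the word RAM with words of logarithmic length.

**Satisfiability.** SETH (Impagliazzo & Paturi, 2001) states that for every $\delta>0$ there is $q$ such that satisfiability of $q$-CNF formulas on $N$ variables cannot be decided in time $\mathcal{O}(2^{(1-\delta)N})$. Our reductions are deterministic. Under the randomized version of SETH they also exclude randomized algorithms.

A *$(q,c)$-formula* is a CNF formula in which each clause has between $1$ and $q$ literals and each variable occurs in at most $c$ clauses.

**Proposition 2.1** (Sparsification; Impagliazzo et al., 2001; Calabro et al., 2006)**.** *For all $q$ and $\delta>0$ there is $c$ such that a $q$-CNF formula on $N$ variables can be rewritten, in time $2^{\delta N}\operatorname{poly}(N)$, as a disjunction of at most $2^{\delta N}$ many $(q,c)$-formulas on the same variables.*

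**Number fields and lattices.** The next fact comes from class field towers (Golod & Shafarevich, 1964; Hajir et al., 2021). A statement containing this form is Proposition 4 of Lee et al. (2026). We use only the existence of the fields and never compute in them.

**Proposition 2.2.** *There are a prime $p_0$ and a constant $\rho\ge1$ such that for every power of two $h$, some totally real number field $K$ of degree $h$ has discriminant at most $\rho^h$ and has $p_0$ completely split.*

**Proposition 2.3** (Banaszczyk, 1993)**.** *For a full-rank lattice in $\mathbb{R}^h$, the covering radius times the length of a shortest non-zero vector of the dual lattice is at most $h$.*

## 3. From Formulas to Sums of Products

In this section we express a formula as a bounded number of tests, each applied to a sum of products of integers.

### 3.1. Packing Boolean Vectors

Fix integers $q,w\ge2$, and let
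$$F(\mathbf{y})=\sum_{a=1}^{w}\prod_{j=1}^{q}y_{a,j}.$$
Consider an array $\mathbf{v}=(v_{a,j})_{a\in[w],j\in[q]}$ of vectors in $\{0,1\}^s$. Call it *orthogonal* if for every $a$ the coordinatewise product of $v_{a,1},\dots,v_{a,q}$ is zero. Maps defined on vectors are applied to arrays entry by entry.

**Lemma 3.1.** *For every $q\ge2$ there is $C_q$ with the following property. For every fixed $w\ge2$ and all sufficiently large $s$, there are a map $E:\{0,1\}^s\to\mathbb{Z}\cap[0,w^{C_qs}]$ and a set $\mathcal{Z}\subseteq\mathbb{Z}$ such that*
$$\mathbf{v}\text{ is orthogonal}\iff F(E(\mathbf{v}))\in\mathcal{Z}.$$
*After preprocessing in time $2^{o(s)}$, both $E$ and membership in $\mathcal{Z}$ are computable in polynomial time.*

Call a map $E_0:\{0,1\}^h\to\mathbb{Z}$ *separating* if $F(E_0(\mathbf{v}))\ne F(E_0(\mathbf{v}'))$ whenever $\mathbf{v}$ is orthogonal and $\mathbf{v}'$ is not. We first show that small separating maps exist.

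**Claim 1.** *There is an integer $C'$, depending only on $q$, such that for every power of two $h$ some separating map satisfies $|E_0|\le w^{C'h}$.*

*Proof.* Take the field $K$ of degree $h$ from Proposition 2.2. Its real embeddings $\iota_1,\dots,\iota_h$ identify the ring of integers $\mathcal{O}_K$ with a lattice in $\mathbb{R}^h$. The dual lattice is the inverse different. Its non-zero elements have field norm at least $\rho^{-h}$ in absolute value, and hence length at least $\sqrt h/\rho$ by the AM–GM inequality. By Proposition 2.3, the covering radius of $\mathcal{O}_K$ is at most $\rho\sqrt h$.

Let $\pi$ be the least power of $p_0$ that exceeds $w$, and put $R=\pi\rho\le p_0\rho w$. Since $p_0$ splits completely, there is a surjective ring homomorphism $\psi:\mathcal{O}_K\to(\mathbb{Z}/\pi\mathbb{Z})^h$ with kernel $\pi\mathcal{O}_K$. For each $v\in\{0,1\}^h$, the bound on the covering radius lets us choose $\theta(v)\in\mathcal{O}_K$ with
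$$\psi(\theta(v))=v\qquad\text{and}\qquad\sum_{\ell=1}^h\iota_\ell(\theta(v))^2\le R^2h .$$

Each coordinate of $\psi(F(\theta(\mathbf{v})))$ counts the indices $a$ for which all of $v_{a,1},\dots,v_{a,q}$ have a one in that coordinate. The count is at most $w<\pi$, so the image is zero exactly when $\mathbf{v}$ is orthogonal. Hence, if $\mathbf{v}$ is orthogonal and $\mathbf{v}'$ is not, then
$$\beta=F(\theta(\mathbf{v}))-F(\theta(\mathbf{v}'))$$
is a non-zero algebraic integer, and $\prod_\ell|\iota_\ell(\beta)|\ge1$.

Let $\mu_\ell=1+\sum_v\iota_\ell(\theta(v))^2$, where the sum runs over the $2qw$ entries of the two arrays. Then $|\iota_\ell(\beta)|\le2w\mu_\ell^{q/2}$, and the average of the $\mu_\ell$ is at most $1+2qwR^2$. By AM–GM,
$$\prod_{\ell=2}^h|\iota_\ell(\beta)|\le\prod_{\ell=1}^h2w\mu_\ell^{q/2}\le H^h,\qquad\text{where }H=2w(1+2qwR^2)^{q/2}.$$
Therefore $|\iota_1(\beta)|\ge H^{-h}$.

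Put $\kappa=\lceil3wq(R\sqrt h+1)^{q-1}H^h\rceil$ and $E_0(v)=\lfloor\kappa\,\iota_1(\theta(v))\rfloor$. Since $F$ is homogeneous of degree $q$, every array satisfies
$$\big|\kappa^{-q}F(E_0(\mathbf{v}))-\iota_1(F(\theta(\mathbf{v})))\big|\le\frac{wq(R\sqrt h+1)^{q-1}}{\kappa}\le\frac{H^{-h}}3 .$$
So $E_0$ is separating. Finally, $|E_0|\le\kappa R\sqrt h+1\le w^{C'h}$ for a suitable $C'=C'(q)$. □

*Proof of Lemma 3.1.* Let $h$ be the power of two in $(\frac14\log s,\frac12\log s]$. Find a map $E_0$ as in Claim 1 by exhaustive search. There are $(2w^{C'h}+1)^{2^h}=2^{o(s)}$ candidates, and each is checked on $2^{hqw}=\operatorname{poly}(s)$ arrays. Store the set $\mathcal{Z}_0$ of values $F(E_0(\mathbf{v}))$ on orthogonal arrays.

All values of $F\circ E_0$ have absolute value at most $Y=w^{1+qC'h}$. Let $\ell_1,\dots,\ell_g$ be the first $g=\lceil s/h\rceil$ primes above $Y'=\max\{2Y,s^2\}$. For large $s$ they are at most $2Y'=\operatorname{poly}(s)$, by the prime number theorem. Each has $\mathcal{O}_q(h\log w)$ bits.

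Cut $v\in\{0,1\}^s$ into pieces $v^{(1)},\dots,v^{(g)}$ of length $h$, padding with zeros. Let $E(v)$ be the least non-negative integer congruent to $E_0(v^{(i)})$ modulo $\ell_i$ for all $i$. It has $\mathcal{O}_q(s\log w)$ bits.

Since $\ell_i>2Y$, the residue of $F(E(\mathbf{v}))$ modulo $\ell_i$ of least absolute value equals $F(E_0(\mathbf{v}^{(i)}))$. An array is orthogonal exactly when all its pieces are. So we let $\mathcal{Z}$ consist of the integers whose $g$ residues of least absolute value all lie in $\mathcal{Z}_0$. □

### 3.2. Dividing the Clauses into Rounds

From here to the end of the proof of Theorem 4.1, constants hidden in $\mathcal{O}(\cdot)$ and $\Theta(\cdot)$ depend only on $q$ and $c$. The number of variables $N$ is a multiple of $D$ and is sufficiently large in terms of $q$, $c$ and $D$. Terms written $\operatorname{poly}(N)$ or $o(N)$ may depend on $D$.

Split the variables into $D$ *blocks* of size $N/D$, and write an assignment as $\tau=(\tau_1,\dots,\tau_D)$. A *round* $\sigma$ consists of:

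- pairwise disjoint $q$-element sets $T_{\sigma,1},\dots,T_{\sigma,w_\sigma}\subseteq[D]$, whose members are the *busy* blocks of the round, the other blocks being *idle*;
- a function $\xi_{\sigma,i}:\{0,1\}^{N/D}\to\mathbb{Z}_{\ge0}$ for each busy block $i$;
- a set $\mathcal{Z}_\sigma\subseteq\mathbb{Z}$ with a polynomial-time membership test.

The *value* of the round on $\tau$ is
$$\Phi_\sigma(\tau)=\sum_{a=1}^{w_\sigma}\ \prod_{i\in T_{\sigma,a}}\xi_{\sigma,i}(\tau_i).$$

**Lemma 3.2.** *Let $2\le q\le D$ and $2\le w\le D$. Given a $(q,c)$-formula $\varphi$, one can construct in time $2^{N/D+o(N)}$ rounds $\sigma=1,\dots,S$, each with $w_\sigma\le w$, such that:*

*(i) $\tau$ satisfies $\varphi$ if and only if $\Phi_\sigma(\tau)\in\mathcal{Z}_\sigma$ for every $\sigma$;*

*(ii) $0\le\Phi_\sigma<2^\Lambda$ for an integer $\Lambda=\Theta(N\log w/D^q)$;*

*(iii) $S=\mathcal{O}(D^q/w)$, and each block is busy in $\mathcal{O}(D^{q-1})$ rounds.*

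*Proof.* Give each clause a *type*, which is a set of exactly $q$ blocks containing all its variables. If the clause meets fewer than $q$ blocks, pick a block $i$ that it meets and fill up the type from $i+1,\dots,i+q-1$ modulo $D$. There are at most $cN$ clauses, and each block belongs to the types of at most $qcN/D$ of them.

Put $s=\lceil N/D^q\rceil$. Divide the clauses of each type into *bundles* of size $s$, with at most one smaller bundle per type. There are at most $(c+1)D^q$ bundles. Each block belongs to the types of at most $\Delta=(qc+1)D^{q-1}$ bundles.

Place the bundles into rounds one at a time. A round may hold at most $w$ bundles, with pairwise disjoint types, and we open a new round only when no existing one is suitable. At most $(c+1)D^q/w$ rounds are full, and at most $q\Delta$ contain a type that meets the current one. Hence $S\le(c+1)D^q/w+q\Delta+1$, which gives (iii). The sets $T_{\sigma,a}$ are the types of the bundles in round $\sigma$.

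For $i\in T_{\sigma,a}$ define $v_{\sigma,i}(\tau_i)\in\{0,1\}^s$ as follows. Its $\ell$-th coordinate is one if the $a$-th bundle has an $\ell$-th clause and $\tau_i$ makes no literal of that clause true. Complete these vectors to a $w\times q$ array with zero vectors. The array is orthogonal exactly when $\tau$ satisfies every clause of the round.

With $E$ and $\mathcal{Z}$ from Lemma 3.1, put $\xi_{\sigma,i}=E\circ v_{\sigma,i}$, and let $\mathcal{Z}_\sigma$ be the translate of $\mathcal{Z}$ by $-(w-w_\sigma)E(0)^q$. This gives (i). Property (ii) holds with $\Lambda=\lceil(qC_q+2)s\log w\rceil$. □

## 4. Lower Bound for AFFINE DEGENERACY

Theorem 1.1 follows from the next reduction, which is unconditional.

**Theorem 4.1.** *For all $q\ge2$ and $c\ge1$ there is $C$ such that the following holds for every fixed $D\ge C$, with $\gamma=CD^{-1/3}\log D$. Given a $(q,c)$-formula $\varphi$ on $N$ variables, where $N$ is a sufficiently large multiple of $D$, one can compute in time $2^{\gamma N}$ a list of nearly generic sets in $\mathbb{Z}^{D-1}$. Each has $n=D2^{N/D}$ points, with coordinates of at most $CD\log D\log n$ bits. The formula is satisfiable if and only if some set in the list is degenerate.*

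We first read the values of all rounds from a few symmetric polynomials, and then turn the resulting equations into point sets. The parameters are
$$u=\lfloor D^{1/3}\rfloor,\qquad w=u^2,\qquad m=qw+(q+1)u .$$
For large $D$ we have $u\ge2$ and $m\le D-2$. Fix the rounds given by Lemma 3.2 for this $w$.

### 4.1. Evaluating the Rounds by Symmetric Polynomials

Let $p_1,\dots,p_S$ be the first $S$ primes above $D+1$. They are bounded independently of $N$. Let $P_\sigma$ be the least power of $p_\sigma$ with $P_\sigma^u\ge2^\Lambda$, and put
$$\eta_\sigma=P_\sigma^u,\qquad\Omega=\prod_{\sigma}\eta_\sigma^{q+1},\qquad M=(D+1)^D .$$
For large $N$ we have $\log P_\sigma\le2\Lambda/u$. Also, $0\le\Phi_\sigma<\eta_\sigma$.

Encode an assignment $\tau_i$ of block $i$ by a positive integer $x=x_i(\tau_i)$ satisfying
$$x\equiv(D+1)^{i-1}\pmod M,\tag{1}$$
$$x\equiv0\pmod{P_\sigma}\qquad\text{if $i$ is idle in round $\sigma$},\tag{2}$$
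$$x\equiv a\big(1-\eta_\sigma\,\xi_{\sigma,i}(\tau_i)\big)\pmod{\eta_\sigma^2}\qquad\text{if }i\in T_{\sigma,a}.\tag{3}$$
For a given $i$ there is one congruence per round in addition to (1), and the moduli are pairwise coprime. Let $M_i$ be their product. For the $j$-th assignment of the block, choose the solution in $((j-1)M_i,jM_i]$.

Let $X_i$ be the set of numbers obtained for block $i$. It has $2^{N/D}$ elements, and by (1) the sets $X_i$ are disjoint. So $X=\bigcup_iX_i$ has exactly $n$ elements. By Lemma 3.2 and $wu\ge D/8$, every $x\in X$ satisfies
$$\log x\le\frac ND+\log M+\frac{2S\Lambda}{u}+\mathcal{O}(D^{q-1})\cdot4\Lambda=\mathcal{O}\Big(\frac{N\log D}{D}\Big).$$
Fix an integer $B=\Theta(N\log D/D)$ such that $x\le2^B$ for all $x\in X$. Then
$$\log\Omega\le2(q+1)S\Lambda=\mathcal{O}(N\log D/w)=\mathcal{O}(uB).\tag{4}$$
We write $\mathbf{x}(\tau)=(x_1(\tau_1),\dots,x_D(\tau_D))$.

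**Lemma 4.2.** *There is a polynomial-time procedure that, given $\mathbf{y}\in\mathbb{Z}^{u-1}$, either rejects or returns a form*
$$L_{\mathbf{y}}=\sum_{j=0}^m\lambda_je_j,\qquad\lambda_j\in\mathbb{Z}\cap[0,\Omega),$$
*with the following property. If $\tau$ is an assignment with $e_j(\mathbf{x}(\tau))=y_j$ for all $1\le j<u$, then $\mathbf{y}$ is not rejected, and for every round $\sigma$,*
$$L_{\mathbf{y}}(\mathbf{x}(\tau))\equiv\eta_\sigma^{q}\,\Phi_\sigma(\tau)\pmod{\eta_\sigma^{q+1}}.\tag{5}$$

*Proof.* Fix a round, and drop the subscript $\sigma$ from $p$, $P$, $\eta$, $T$ and $\xi$. We work in the ring $\mathbb{Z}_{(p)}$ of rationals with denominator prime to $p$. Since $p>w$, the numbers $a\in[w_\sigma]$ and their non-zero differences are units of this ring.

The polynomial $G_0(t)=\prod_{a=1}^{w_\sigma}(1-at)^q$ has constant term one, so it is invertible in $\mathbb{Z}[[t]]$. Let $J(t)$ consist of the terms of degree less than $u$ of the power series
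$$\Big(1+\sum_{j=1}^{u-1}(-1)^jy_jt^j\Big)\Big/G_0(t).$$
For $a\in[w_\sigma]$ put
$$U_a=J(1/a)\prod_{a'\in[w_\sigma]\setminus\{a\}}(1-a'/a)^q .$$
The procedure rejects if, in some round, some $U_a$ is not a unit. Otherwise it uses the Chinese remainder theorem to choose $\lambda_0,\dots,\lambda_m\in[0,\Omega)$ so that in every round
$$\lambda_j\equiv\sum_{a=1}^{w_\sigma}U_a^{-1}(-1/a)^j\pmod{\eta^{q+1}}.\tag{6}$$

Now let $\tau$ be as in the statement, and put $\mathbf{x}=\mathbf{x}(\tau)$. Factor
$$G(t)=\prod_{i=1}^D(1-x_it)=G_{\rm busy}(t)\,G_{\rm idle}(t)$$
according to the busy and idle blocks of the round. By (2), the coefficient of $t^j$ in $G_{\rm idle}$ is divisible by $P^j$. We use this fact twice.

*High coefficients vanish.* Since $G_{\rm busy}$ has degree at most $qw$, the integer $e_j(\mathbf{x})$ is divisible by $P^{j-qw}$ for $j\ge qw$. For $j>m$ it is therefore divisible by $P^{(q+1)u}=\eta^{q+1}$. Hence
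$$G(1/a)\equiv\sum_{j=0}^m(-1/a)^je_j(\mathbf{x})\pmod{\eta^{q+1}}.\tag{7}$$

*The idle factor is known modulo $\eta$.* By (3), $G_{\rm busy}\equiv G_0\pmod\eta$. So $G_{\rm idle}\equiv G/G_0\pmod\eta$ as power series. The terms of $G/G_0$ of degree less than $u$ form $J$, because $e_j(\mathbf{x})=y_j$ for $j<u$. The remaining coefficients of $G_{\rm idle}$ are divisible by $P^u=\eta$. Thus
$$G_{\rm idle}(t)\equiv J(t)\pmod\eta.\tag{8}$$
In particular $J(1/a)\equiv G_{\rm idle}(1/a)\equiv1\pmod p$. So every $U_a$ is a unit, and $\mathbf{y}$ is not rejected.

*Evaluation at $1/a$ isolates one product.* By (3), each of the $q$ blocks $i\in T_a$ satisfies
$$1-x_i/a\equiv\eta\,\xi_i(\tau_i)\pmod{\eta^2}.$$
The product of these $q$ factors is congruent to $\eta^q\prod_{i\in T_a}\xi_i(\tau_i)$ modulo $\eta^{q+1}$. By (3) and (8), the product of all other factors of $G(1/a)$ is congruent to $U_a$ modulo $\eta$. Therefore
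$$G(1/a)\equiv\eta^q\,U_a\prod_{i\in T_a}\xi_i(\tau_i)\pmod{\eta^{q+1}}.\tag{9}$$

Combining (6), (7) and (9) gives
$$L_{\mathbf{y}}(\mathbf{x})\equiv\sum_{a=1}^{w_\sigma}U_a^{-1}G(1/a)\equiv\eta^q\,\Phi_\sigma(\tau)\pmod{\eta^{q+1}}.\qquad\square$$

### 4.2. Constructing the Point Sets

The next lemma turns a linear equation in the polynomials $e_j$ into a degeneracy test.

**Lemma 4.3.** *Let $g_0,\dots,g_m$ be integers with $g_1\ne0$ and $m\le D-2$. Put $g_j=0$ for $j>m$, and define*
$$f_j(t)=g_1t^j+(-1)^{D-j}g_{D-j}\,t^{D-1},\qquad\mathbf{f}=(f_1,\dots,f_{D-2},f_D).$$
*The map $\mathbf{f}:\mathbb{Z}\to\mathbb{Z}^{D-1}$ is injective, and no hyperplane contains more than $D$ points of its image. For distinct $x_1,\dots,x_D$, the points $\mathbf{f}(x_i)$ lie on a hyperplane if and only if $\sum_jg_je_j(\mathbf{x})=0$.*

*Proof.* We have $f_0=g_1$ and $f_1=g_1t$, so $\mathbf{f}$ is injective. On real polynomials of degree at most $D$, define a linear functional by $\Gamma(t^{D-j})=(-1)^jg_j$. Since $\Gamma(t^{D-1})=-g_1\neq0$, the polynomials $f_0,f_1,\dots,f_{D-2},f_D$ form a basis of $\ker\Gamma$.

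Consequently, a non-empty set of points $\mathbf{f}(x)$ lies on a hyperplane exactly when some non-zero polynomial in $\ker\Gamma$ vanishes at all their parameters. Such a polynomial has at most $D$ roots. If it vanishes at $x_1,\dots,x_D$, it is a scalar multiple of $Q=\prod_i(t-x_i)$. Finally, $\Gamma(Q)=\sum_jg_je_j(\mathbf{x})$. □

Put $W=(m+1)\,\Omega\,2^{D+mB}$. Every $\mathbf{x}\in X^D$ satisfies
$$0\le e_j(\mathbf{x})\le2^{D+jB}<W\quad(j\le m),\qquad0\le L_{\mathbf{y}}(\mathbf{x})<W.\tag{10}$$
The reduction consists of the following steps.

1. Compute the rounds and the set $X$.

2. Enumerate all $\mathbf{y}\in\mathbb{Z}^{u-1}$ with $0\le y_j\le2^{D+jB}$ and $y_1\equiv\sum_{i=1}^D(D+1)^{i-1}\pmod M$. Keep those that Lemma 4.2 does not reject.

3. For each such $\mathbf{y}$, enumerate the integers $z\in[0,W)$. Keep $z$ if, for every round $\sigma$, there is $\zeta_\sigma\in\mathcal{Z}_\sigma\cap[0,\eta_\sigma)$ with $z\equiv\eta_\sigma^q\zeta_\sigma\pmod{\eta_\sigma^{q+1}}$.

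4. For each remaining pair $(\mathbf{y},z)$, define $g_0,\dots,g_m$ by
$$\sum_{j=0}^mg_je_j=\sum_{j=1}^{u-1}W^{j-1}(e_j-y_j)+W^{u-1}(L_{\mathbf{y}}-z).\tag{11}$$
Here $g_1=1+W^{u-1}\lambda_1>0$. Output the set $\mathbf{f}(X)$, with $\mathbf{f}$ from Lemma 4.3.

**Running time.** Step 2 examines $2^{\mathcal{O}(u^2B)}$ vectors. By (4) and $m=\mathcal{O}(u^2)$, we also have $\log W=\mathcal{O}(u^2B)$. The number of pairs examined is thus
$$2^{\mathcal{O}(u^2B)}=2^{\mathcal{O}(ND^{-1/3}\log D)}.$$
In step 3 there is at most one candidate for each $\zeta_\sigma$, so a pair is processed in time $n\operatorname{poly}(N)$. This factor and the cost of step 1 are both $2^{N/D+o(N)}$. The total is at most $2^{\gamma N}$ for a suitable $C$. Each coordinate has $\mathcal{O}(u\log W+DB)=\mathcal{O}(DB)=\mathcal{O}(D\log D\log n)$ bits.

**Correctness of the reduction.** We first describe the degenerate tuples of an output set.

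**Claim 2.** *Consider the set output for $(\mathbf{y},z)$, and let $x_1,\dots,x_D\in X$ be distinct. The points $\mathbf{f}(x_i)$ lie on a hyperplane if and only if*
$$e_j(\mathbf{x})=y_j\quad(1\le j<u)\qquad\text{and}\qquad L_{\mathbf{y}}(\mathbf{x})=z.\tag{12}$$
*In that case $\mathbf{x}$ contains exactly one element of each $X_i$.*

*Proof.* By Lemma 4.3, the points lie on a hyperplane exactly when (11) vanishes at $\mathbf{x}$. This certainly happens if (12) holds. Conversely, suppose that (11) vanishes. By (10), $|e_j(\mathbf{x})-y_j|<W$. Reducing (11) modulo $W$ gives $e_1(\mathbf{x})=y_1$. Dividing by $W$ and repeating gives all the equations in (12).

Suppose that $\mathbf{x}$ satisfies (12) and has $n_i$ elements in $X_i$. By (1) and step 2,
$$\sum_in_i(D+1)^{i-1}\equiv\sum_i(D+1)^{i-1}\pmod M.$$
Since $0\le n_i\le D$, both sides are base-$(D+1)$ expansions of numbers in $[0,M)$. Hence every $n_i$ equals one. □

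**Claim 3.** *Every output set is nearly generic.*

*Proof.* By Lemma 4.3, no hyperplane contains $D+1$ of its points. Suppose that $D-1$ points were affinely dependent. Then together with any further point they would lie on a hyperplane. Choose the further point from a class $X_i$ that is already represented, which is possible because $|X_i|\ge D$. This contradicts Claim 2. □

**Claim 4.** *The formula $\varphi$ is satisfiable if and only if some output set is degenerate.*

*Proof.* Let $\tau$ satisfy $\varphi$. Put $\mathbf{x}=\mathbf{x}(\tau)$ and $y_j=e_j(\mathbf{x})$. By (1), (10) and Lemma 4.2, step 2 keeps $\mathbf{y}$. By (5), (10) and Lemma 3.2, step 3 keeps $z=L_{\mathbf{y}}(\mathbf{x})$, with $\zeta_\sigma=\Phi_\sigma(\tau)$. The set output for $(\mathbf{y},z)$ is degenerate by Claim 2.

Conversely, suppose that the set output for $(\mathbf{y},z)$ is degenerate. By Claim 2, the parameters of a degenerate tuple are, up to order, $\mathbf{x}(\tau)$ for some assignment $\tau$, and they satisfy (12). Lemma 4.2 and step 3 give
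$$\eta_\sigma^q\Phi_\sigma(\tau)\equiv z\equiv\eta_\sigma^q\zeta_\sigma\pmod{\eta_\sigma^{q+1}}$$
for every $\sigma$. Both $\Phi_\sigma(\tau)$ and $\zeta_\sigma$ lie in $[0,\eta_\sigma)$, so they are equal. Thus $\Phi_\sigma(\tau)\in\mathcal{Z}_\sigma$ for all $\sigma$, and $\tau$ satisfies $\varphi$. □

This completes the proof of Theorem 4.1.

*Proof of Theorem 1.1.* We may assume $\varepsilon<1$. By SETH, there is $q\ge2$ such that $q$-SAT has no $\mathcal{O}(2^{(1-\varepsilon/4)N})$-time algorithm. Take $c$ from Proposition 2.1 with $\delta=\varepsilon/4$, and then $C$ from Theorem 4.1. Choose $d_0\ge C$ so that $CD^{-1/3}\log D\le\varepsilon/4$ for all $D>d_0$.

Suppose that AFFINE DEGENERACY has an $\mathcal{O}(n^{(1-\varepsilon)d})$-time algorithm for some $d\ge d_0$, and put $D=d+1$. Given a $q$-CNF formula, add fewer than $D$ dummy variables so that $D$ divides $N$. Sparsify the formula, apply Theorem 4.1 to each disjunct, and test every point set. There are at most $2^{\varepsilon N/2}$ sets, and $n^d\le D^D2^N$. The total time is
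$$2^{\varepsilon N/2}\cdot2^{(1-\varepsilon)N}\operatorname{poly}(N)=2^{(1-\varepsilon/2)N}\operatorname{poly}(N),$$
contrary to the choice of $q$. □

## 5. ROBUST SUBSPACE RECOVERY and PCA WITH OUTLIERS

Take a nearly generic set $\mathbf{p}_1,\dots,\mathbf{p}_n\in\mathbb{Z}^{D-1}$ with $n>D+1$. Let $\mathbf{A}$ be the $n\times D$ matrix with rows $(1,\mathbf{p}_i)$. Any $D-1$ rows are linearly independent, and any $D+1$ rows have rank $D$. The set is degenerate exactly when some $D$ rows are dependent. We form two instances, which are related by matroid duality.

- The *primal instance* has matrix $\mathbf{A}$, with $r=D-1$ and $k=n-D$.
- The *dual instance* has an $n\times(n-D)$ integer matrix $\mathbf{A}^\perp$ whose columns are a basis of $\ker\mathbf{A}^T$, with $r=n-D-1$ and $k=D$.

By Cramer's rule, the non-zero entries of $\mathbf{A}^\perp$ can be taken to be signed $D\times D$ minors of $\mathbf{A}$. For fixed $D$ and the sets of Theorem 1.1, both instances have entries of $\mathcal{O}(\log n)$ bits and can be written down in time $\mathcal{O}(n^3)$.

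**Lemma 5.1.** *Each of the two instances is a yes-instance of* ROBUST SUBSPACE RECOVERY *if and only if the point set is degenerate. In that case it satisfies the $\alpha$-heavy assumption for every $\alpha>0$.*

*Proof.* The primal instance asks for $D$ rows of rank at most $D-1$, which is degeneracy. Such rows span a subspace of dimension exactly $D-1$, and no other row lies in it.

In the dual instance we may assume that a set $O$ of exactly $D$ rows is deleted. The remaining square matrix is singular if and only if there is $\mathbf{c}\ne\mathbf{0}$ such that $\mathbf{A}^\perp\mathbf{c}$ is supported on $O$. This says that the rows of $\mathbf{A}$ indexed by $O$ are dependent. Since any $D-1$ of them are independent, the dependence is unique up to scaling and involves all of $O$. So the remaining rows of $\mathbf{A}^\perp$ span the hyperplane orthogonal to $\mathbf{c}$, and no deleted row lies in it.

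In both cases the optimal cost is zero and every outlier has positive distance to the subspace. □

*Proof of Theorem 1.2.* For the upper bound, maintain the span $\mathcal{U}$ of the rows declared to be inliers, starting from $\{\mathbf{0}\}$. Accept if all undeleted rows lie in $\mathcal{U}$. If $\dim\mathcal{U}=r$, decide by counting the undeleted rows outside $\mathcal{U}$. If $k$ rows have been deleted, decide by a rank computation. Otherwise pick an undeleted row outside $\mathcal{U}$, and branch on deleting it or declaring it an inlier. The first branch uses up one deletion, and the second raises $\dim\mathcal{U}$ by one. By Pascal's rule, the search tree has at most $\binom{k+r}{k}$ leaves.

For the lower bounds we may assume $\varepsilon<1$. An algorithm as in (a), run on the primal instance, would contradict Theorem 1.1 directly. An algorithm as in (b), run on the dual instance, would decide degeneracy in time $\mathcal{O}(n^{(1-\varepsilon)D}+n^3)$. For large $D$ this is $\mathcal{O}(n^{(1-\varepsilon/2)(D-1)})$, again a contradiction.

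For the last assertion, note that $k+r=n-1$ in both instances. The first two proposed factors are $\mathcal{O}(n^{(1-\varepsilon)D})$ on primal instances, and the third is $\mathcal{O}(n^{(1-\varepsilon)D})$ on dual instances. The factor $|\mathbf{A}|^{\mathcal{O}(1)}$ adds a constant independent of $D$ to the exponent. Taking $D$ large gives the same contradiction. □

*Proof of Theorem 1.3.* Run the assumed approximation algorithm on the primal or dual instance, and stop it if it exceeds its time bound. Accept if it returns at most $k$ outliers whose deletion leaves rank at most $r$. This check takes time polynomial in $n$, with an exponent independent of $D$.

By Lemma 5.1, a degenerate set gives an $\alpha$-heavy instance of optimal cost zero. The algorithm must then return a solution of cost zero, and we accept. A non-degenerate set is never accepted. For large $D$ this contradicts Theorem 1.1 as before. □

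*Proof of Corollary 1.4.* For (a), take $\mathbf{M}=\mathbf{A}^T$ and $t=D$. For (b), some $D$ rows of $\mathbf{A}$ are dependent exactly when some row is a linear combination of at most $D-1$ others. This is decided by $n$ calls with $t=D-1$, one for each choice of the row as $\mathbf{b}$. In either case, for large $D$ we would decide degeneracy in time $\mathcal{O}(n^{(1-\varepsilon/2)(D-1)})$, contrary to Theorem 1.1. □

## References

Alman, J. and Vassilevska Williams, V. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

Alon, N., Bloom, T. F., Gowers, W. T., Litt, D., Sawin, W., Shankar, A., Tsimerman, J., Wang, V., and Wood, M. M. Remarks on the disproof of the unit distance conjecture. arXiv:2605.20695, 2026.

Banaszczyk, W. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296:625–635, 1993.

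Calabro, C., Impagliazzo, R., and Paturi, R. A duality between clause width and clause density for SAT. In *CCC*, 2006.

Cardinal, J. and Sharir, M. Improved algebraic degeneracy testing. In *SoCG*, 2023.

Chan, T. M., Itakura, R., Ma, Z., and Yu, Y. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.

Chen, L. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16, 2020.

Dahiya, Y., Fomin, F., Panolan, F., and Simonov, K. Fixed-parameter and approximation algorithms for PCA with outliers. In *ICML*, 2021.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

Edelsbrunner, H., O'Rourke, J., and Seidel, R. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 15(2):341–363, 1986.

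Erickson, J. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.*, 28(4):1198–1214, 1999.

Erickson, J. and Seidel, R. Better lower bounds on detecting affine and spherical degeneracies. *Discrete Comput. Geom.*, 13:41–57, 1995.

Erickson, J., Har-Peled, S., and Mount, D. M. On the least median square problem. *Discrete Comput. Geom.*, 36:593–607, 2006.

Fischler, M. A. and Bolles, R. C. Random sample consensus: A paradigm for model fitting with applications to image analysis and automated cartography. *Commun. ACM*, 24(6):381–395, 1981.

Golod, E. S. and Shafarevich, I. R. On the class field tower. *Izv. Akad. Nauk SSSR Ser. Mat.*, 28:261–272, 1964.

Gupte, A. and Vaikuntanathan, V. The fine-grained hardness of sparse linear regression. arXiv:2106.03131, 2021.

Hajir, F., Maire, C., and Ramakrishna, R. Cutting towers of number fields. *Annales Mathématiques du Québec*, 45:321–345, 2021.

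Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62(2):367–375, 2001.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4):512–530, 2001.

Khachiyan, L. On the complexity of approximating extremal determinants in matrices. *J. Complexity*, 11(1):138–153, 1995.

Lee, S., Pohoata, C., and Zhu, D. G. The Minkowski grid has robustly many repeated distances. arXiv:2607.05374, 2026.

Lenstra, H. W. Codes from algebraic number fields. In *Mathematics and Computer Science II*, CWI Monographs, 1986.

Munteanu, A., Omlor, S., and Phillips, J. M. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

Pătraşcu, M. and Williams, R. On the possibility of faster SAT algorithms. In *SODA*, 2010.

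Saha, B., Xu, Y., and Ye, C. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

Simonov, K., Fomin, F., Golovach, P., and Panolan, F. Refined complexity of PCA with outliers. In *ICML*, 2019.

Williams, R. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. In *SODA*, 2018.
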